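# Secrecy in the Presence of a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a secret asynchronous system can be run against a public clock, with its events in their original order, without leaking anything. We answer this for finite probabilistic trace systems in which each event is seen by one agent, time is discrete, and the secret is a choice made before the run begins. Random delays that preserve perfect secrecy exist exactly when there is no *initial deadlock*, a finite obstruction that we define. The running time can then be given exponential tails. It can be bounded exactly when the mirror-image obstruction is also absent. Both conditions can be checked in polynomial time when the runs, and the information available for choosing delays, are listed explicitly. We deduce that, if delays may depend on the whole run, a secret system that can be timed with possibilistic secrecy can also be timed with probabilistic secrecy.

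## 1 Introduction

Perfect secrecy requires that an agent's observations have the same distribution whatever the secret is. Halpern and O'Neill [HO03] developed this idea, together with its possibilistic counterpart, for agents who interact over time. Their framework covers both synchronous systems, where agents know the time, and asynchronous systems, where agents see only their own events in order. This raises a question about passing from one kind of system to the other. A system may be proved secret in an asynchronous model, but its users will own clocks. Can its events be assigned times so that it remains secret?

Sometimes they cannot. Suppose that $L$ has a bit $x$ and performs the event $l_x$, that $H$ has a bit $y$ and performs $h_y$, and that $L$ goes first iff $x=y$. The complete traces are
$$l_0h_0,\qquad l_1h_1,\qquad h_1l_0,\qquad h_0l_1 .$$
If a local state records just the agent's events so far, every state of $L$ occurs together with every state of $H$. So the system has *total secrecy*, the strongest possibilistic property in [HO03]. Now assign positive integer times to the events, randomly if desired, and let $m$ be the earliest time at which anything can happen. An agent whose event occurs at time $m$ knows that she went first, and so learns the other bit. Halpern and O'Neill noticed that total secrecy permits correlations involving the order of events, and asked whether these can do harm [HO03, Section 6.1]. The example shows one way in which they can.

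The example adapts one of Jakobsen, Sørensen, and Conitzer [JSC16], who studied the timing of extensive-form games. They require that times reveal nothing about which history has occurred. They show that this is possible exactly when a certain graph is acyclic, and that randomization never helps. Secrecy asks for less: an agent may learn about the interleaving, provided that she learns nothing about the secret. When the interleaving is random, this changes the problem. Cycles can be harmless, randomization can be necessary, and some finite systems can be timed secretly only by using unboundedly large times.

In this paper we solve the problem for finite systems in which each event is seen by one agent and the secret is an initial choice. A *timer*, which may have any specified amount of information about the run, releases the events at integer times. We prove the following for every secret system of this kind.

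- The timer can preserve secrecy iff there is no *initial deadlock*. It can then do so with exponential tails on the running time (Theorem 3.5).
- It can preserve secrecy and meet a deadline iff there is also no *final deadlock* (Theorem 3.6).
- For explicitly listed systems and timers, both conditions are decidable in polynomial time (Corollary 3.7). This holds even though the least deadline has no elementary bound (Remark 4.3).

We also give two applications. For a timer that knows the whole run, possibilistic and probabilistic secrecy can be preserved in the same secret systems (Theorem 4.1). If independent fixed-length sources are merged by a scheduler that depends only on the trace and gives every interleaving positive probability, then a timer that sees only the trace can remove the timing leak completely (Theorem 4.4).

Section 2 gives the model, Section 3 the characterizations, and Section 4 the applications. Section 5 compares these with earlier work, and Section 6 discusses what remains open. Examples and proofs are in the appendices.

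## 2 Trace Systems and Timers

Agents $1,\dots,n$ have pairwise disjoint finite sets of events $E_1,\dots,E_n$. A *trace* $\tau$ is a finite sequence of events. Agent $i$'s *view* $\tau|_i$ is the subsequence of events in $E_i$.

A *system* consists of:

- a finite set $\mathcal D$ of *cells*, representing the initial choices;
- for each cell $D$, a finitely supported probability measure $\mu_D$ on traces;
- for each agent $i$, an equivalence relation $\sim_i$ on $\mathcal D$, relating the cells that $i$ must not distinguish.

A *run* is a pair $(D,\tau)$ with $\mu_D(\tau)>0$.

**Definition 2.1:** A system is *secret* if $\tau|_i$ has the same distribution under $\mu_D$ and $\mu_{D'}$ whenever $D\sim_iD'$.

Typically a cell lists an input or protocol for each agent, and $D\sim_iD'$ means that $i$'s own choice is the same in both. The definition then expresses the requirement of [HO03, Section 4.5] that no agent obtain evidence for the initial choice. As in probabilistic noninterference [GS98], we compare all cells that agree with $i$'s choice, including any in which a given observation is impossible. For an agent who may learn everything, $\sim_i$ is equality.

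A *timer* holds each event and decides when to release it. Formally, it is a finite forest $V$ with nodes labeled by events, together with an assignment to each run of a path that starts at a root and spells the run's trace. Every node must lie on one of these paths. A node represents what the timer knows while it holds the corresponding event. Three timers are of particular interest.

- The *black-box* timer sees only the trace so far. Its nodes are the nonempty prefixes of traces.
- The *informed* timer also sees the cell. Its nodes are pairs consisting of a cell and a nonempty prefix of one of its traces.
- The *prescient* timer sees the whole run. Different runs have disjoint paths.

A *timetable* is a map $\theta:V\to\{1,2,\dots\}$ that strictly increases along every path. A *clocking* is a probability measure on timetables. The timetable is drawn privately and independently of the run. Agent $i$'s *timed view* is her view together with the times of its events. Since time passes visibly and agents remember what they see, this gives a synchronous system with perfect recall.

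**Definition 2.2:** A clocking is *secret* if $i$'s timed view has the same distribution in $D$ and $D'$ whenever $D\sim_iD'$. It *has a deadline* if its support is finite.

## 3 Secrecy in Clocked Systems

Throughout this section we fix a secret system and a timer $V$. The words "ancestor" and "descendant" are always meant strictly.

### 3.1 Defining Deadlock

The *owner* of a node $v$ is the agent whose event labels it. The *chain* of $v$ is the sequence $v^1,\dots,v^k=v$ of nodes with that owner on the path to $v$. For a nonempty word $u$ over $E_i$, let $V_u$ be the set of nodes whose chain spells $u$. These are the nodes at which $i$ has just seen $u$. Write $\mu_D(v)$ for the probability, in cell $D$, that the run passes through $v$.

A *signal* on $V_u$ is a function $y:V_u\to\mathbb R$. Think of $y(v)$ as the probability that a bell rings for $i$ at $v$. The bell should tell her nothing about the secret, either now or in combination with what she sees later. If $u$ has length $j$ and is a prefix of $u'$, the *lift* of $y$ to $V_{u'}$ is the signal $w\mapsto y(w^j)$.

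**Definition 3.1:** A signal $y$ on $V_u$, where $u$ is a word over $E_i$, is *balanced* if
$$\sum_{v\in V_u}\mu_D(v)\,y(v)=\sum_{v\in V_u}\mu_{D'}(v)\,y(v)\qquad\text{whenever }D\sim_iD'.$$
It is *harmless* if all its lifts, including $y$ itself, are balanced. A *cover* is the support of a nonnegative, nonzero harmless signal.

Constant signals are balanced because the system is secret. We therefore have two properties.

- **(H1)** The harmless signals on $V_u$ form a linear space containing the constants.
- **(H2)** A lift of a harmless signal is harmless.

**Proposition 3.2:** *A clocking is secret iff, for every word $u$ of length $k\ge1$ over one agent's events and every $k$-tuple $a$ of times, the signal*
$$v\mapsto\Pr\big[(\theta(v^1),\dots,\theta(v^k))=a\big]$$
*on $V_u$ is harmless.*

So a node can be released at a given time only if every node in some cover containing it can be released at that time. A set of nodes may thus end up waiting for one another.

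**Definition 3.3:** A nonempty set $B\subseteq V$ is an *initial deadlock* if every cover that meets $B$ contains a node with an ancestor in $B$. It is a *final deadlock* if every cover that meets $B$ contains a node with a descendant in $B$.

The absence of deadlock has a short certificate. A *forward sequence* is a sequence of covers $Y_1,\dots,Y_R$ with union $V$ such that all ancestors of nodes in $Y_p$ lie in $Y_1\cup\dots\cup Y_{p-1}$. A *backward sequence* is defined in the same way with descendants in place of ancestors.

**Proposition 3.4:** *There is no initial (resp., final) deadlock iff there is a forward (resp., backward) sequence.*

### 3.2 Characterizing Secret Clockings

**Theorem 3.5:** *A secret system has a secret clocking for the timer $V$ iff there is no initial deadlock. In that case there are a secret clocking and a constant $c$ such that, for every integer $s\ge1$, the probability of using a time greater than $cs$ is at most $2^{1-s}$.*

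**Theorem 3.6:** *A secret system has a secret clocking with a deadline for the timer $V$ iff there is neither an initial nor a final deadlock.*

Necessity comes from considering the earliest or latest time at which a node of $B$ can be released. For sufficiency, we use a construction of Jakobsen [Jak15] that gives clockings with small leakage. Given a forward sequence, any leak of a suitable form can be canceled by adding further timetables, whose total weight is at most a fixed multiple of the size of the leak. These timetables introduce a smaller leak, which we cancel in turn. Each round uses later times, and the limit proves Theorem 3.5. A backward sequence lets us move the remaining leak back into a fixed finite set of times, so that all rounds can use the same finitely many timetables.

**Corollary 3.7:** *Given the runs of a secret system, their rational probabilities, the relations $\sim_i$, and the timer, all listed explicitly, one can decide in polynomial time whether there is a secret clocking, and whether there is one with a deadline.*

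All three possible outcomes occur. Example A.1 shows that randomization and the timer's information both matter. Example A.2 has four runs of length three and a secret clocking, but no secret clocking with a deadline.

## 4 Secrecy under Particular Timers

### 4.1 From Possibility to Probability

A nonempty set $\Theta$ of timetables is *possibilistically secret* if, whenever $D\sim_iD'$, the same timed views of $i$ can arise in $D$ and in $D'$ using timetables from $\Theta$. This only prevents an agent from ruling a cell out. Halpern and O'Neill [HO03, Section 4] explain how much weaker such a guarantee is than its probabilistic counterpart. Nevertheless, a prescient timer that can provide the weaker guarantee for a secret system can also provide the stronger one.

**Theorem 4.1:** *Consider a secret system with the prescient timer. It has a secret clocking iff it has a possibilistically secret set of timetables. It has a secret clocking with a deadline iff it has a finite such set. In particular, among secret systems with given relations $\sim_i$, both properties depend only on the set of runs.*

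Adapting [HO03, Section 6.1], call a system *closed under interleavings* if the support of each $\mu_D$ is closed under the reorderings of a trace that preserve every agent's view.

**Corollary 4.2:** *A secret system that is closed under interleavings has a secret clocking with a deadline for the prescient timer.*

**Remark 4.3:** The deadline can be enormous. A *choiceless game* amounts to a finite list of sequences of players. An $\varepsilon$-timing assigns random times, at least one unit apart, to each sequence. The distributions of a player's first $j$ times must be within total variation distance $\varepsilon$ in any two sequences where she has at least $j$ moves. For every $r$, some such game requires time at least a tower of $r$ twos topped by $1/\varepsilon$, for all small $\varepsilon$ [JSC16, Sections 1.2 and 5].

Pad the sequences at the end so that every player always has the same number of moves. Make each sequence a cell, with all cells equivalent for all agents and one event symbol per agent. In each cell, use its own sequence with probability $1-\varepsilon$ and a uniformly random interleaving otherwise. Corollary 4.2 applies. Restricting a secret clocking to the original sequences gives distances at most $\varepsilon/(1-\varepsilon)$, and hence a $2\varepsilon$-timing for $\varepsilon<1/2$. So the least deadline has no elementary bound in the size of the system's description. ∎

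### 4.2 Secrecy and Noisy Schedulers

Suppose that each agent $i$ has a source producing exactly $k_i$ events. In cell $D$ the source's output has a distribution $p_{i,D}$ that depends only on the $\sim_i$-class of $D$, and the sources are independent. A scheduler merges the outputs by repeatedly choosing an agent who has events left. Call the scheduler *noisy* if it always gives each such agent positive probability.

The resulting system is secret, since each view is just the output of a source. But the scheduler's probabilities may depend on the contents of earlier events, so releasing one event per tick can leak those contents.

**Theorem 4.4:** *Suppose that independent fixed-length sources as above are merged by a noisy scheduler. If its probabilities depend only on the trace so far, the black-box timer has a secret clocking with a deadline. If they also depend on the cell, the informed timer has one.*

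Thus any positive amount of scheduling noise can be turned into perfect timing secrecy without changing the distribution of traces.

## 5 Related Work

The closest work is that of Jakobsen, Sørensen, and Conitzer [JSC16]. Their exact timings require the signals in Proposition 3.2 to be constant. Our proofs of Theorems 3.5 and 3.6 use harmlessness only through that proposition, (H1), and (H2), so they also apply when only constants are declared harmless. The covers are then the sets $V_u$, and both deadlock conditions reduce to their acyclicity test. Our theorems extend that test to every family of spaces satisfying (H1) and (H2).

They also show that every finite game with perfect recall can be timed approximately, by giving nodes of depth $j$ the $j$th term of Jakobsen's random sequence [Jak15]. We use this idea in Lemma B.4. What is new here is the exact removal of the error, and the determination of when it is possible.

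Several ingredients have relatives elsewhere. Balance is the linear condition used in work on perfect privacy and privacy-preserving signals [RG21, SY24]. Forward sequences resemble feasible orders for AND/OR precedence constraints [MSS04]. Repeatedly correcting a shrinking error is the standard method of successive approximation. Abrams et al. [ABL+10] show that whether a flow on order patterns is realized by a measure-preserving interval map depends only on its support. Theorem 4.1 has a similar form, but concerns several observers and discrete time.

Other work on timing channels seeks different guarantees or permits different interventions. Askarov, Zhang, and Myers [AZM10] delay events to bound leakage, and Ratliff and Vadhan [RV24] use random delays to obtain differential privacy. Popescu, Hölzl, and Nipkow [PHN13] derive probabilistic from possibilistic noninterference by restricting the scheduler. André, Dépernet, and Lefaucheux [ADL26] enforce opacity in timed automata by disabling actions. Here the distribution of traces is fixed, and the leakage must be zero for all agents simultaneously.

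## 6 Conclusion

For finite systems with private events, we have determined when secrecy of the initial choice survives the introduction of a discrete clock. The only obstruction is a set of events none of which can be released first. A deadline adds one more, a set none of which can be released last.

Our assumptions leave several questions open.

- *Shared events and coalitions.* Our proofs use the fact that changing one event's time changes only one agent's observations.
- *Dense time.* An initial deadlock need not be an obstruction if times can accumulate at zero (Example A.2).
- *Hiding the times themselves.* We protect the cell, but allow the times seen by different agents to be correlated. Requiring independent timed views is strictly stronger (Example A.1).
- *Infinite runs and reactions to time.* Our runs are finite, and the events do not depend on the delays.

## A Examples of Systems

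**Example A.1:** The cells are pairs of bits $(x,y)$. Agent $L$ may know $x$, and $H$ may know $y$. Their only events are $l$ and $h$. The likely trace is $lh$ if $x=y$ and $hl$ otherwise. The opposite trace has probability $p=1/3$.

The informed timer can give the likely trace the times $(1,2)$ or $(2,3)$ with equal probability, and the unlikely trace the times $(1,3)$. Each agent's time is then uniform on $\{1,2,3\}$ in every cell, so this clocking is secret.

No single timetable works. The time that $L$ sees with probability at least $2/3$ would be a function $s_x$ of her bit, and likewise $t_y$ for $H$. This gives $s_0<t_0<s_1<t_1<s_0$.

For the black-box timer, only constants are harmless on $V_l=\{l,hl\}$ and $V_h=\{h,lh\}$. Each cover contains a node that is not a root, so $V$ is an initial deadlock.

By Theorem 4.4, the informed timer succeeds for every $0<p<1$. If the two times also had to be independent in each cell, we could take independent random variables $s_0,t_0,s_1,t_1$ for which each of the four inequalities above fails with probability $p$. At least one always fails, so this requires $p\ge1/4$. ∎

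**Example A.2:** There are three agents, each with one event named after her. There are two cells, equivalent for all agents. Cell $D$ is uniform on the traces $213$ and $312$, and cell $D'$ is uniform on $231$ and $321$. We use the prescient timer.

Take independent $K$ and $J$, with $\Pr[K=k]=2^{-k-1}$ for $k\ge0$ and $J$ uniform on $\{1,2\}$. Use the times
$$(J,\ 3K+3,\ 3K+3+J)\ \text{ in }D,\qquad (3K+1,\ 3K+2,\ 3K+3)\ \text{ in }D'.$$
In both cells, agent 1 sees $3K+3$. Each other agent sees $3k+j$ with probability $2^{-k-2}$, for $k\ge0$ and $j\in\{1,2\}$. So the clocking is secret.

Every cover has nodes from both cells, and no agent owns a leaf in both cells. Hence $V$ is a final deadlock, and no deadline can be met.

Reversing all four traces gives a system with an initial deadlock, which has no secret clocking at all. Yet replacing each time $t$ above by $1/t$ times it secretly in the positive rationals. ∎

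## B Proofs for Section 3

We use one external result.

**Theorem B.1** ([Jak15, Corollary 17]; see also [JSC16, Theorem 10])**:** *For every $h$ and $\varepsilon>0$ there are an integer $N$ and random integers $1\le X_1<\dots<X_h\le N$ such that the distributions of any two subsequences of equal length are within total variation distance $\varepsilon$.*

A *token* is a pair $(v,a)$, where $a$ is an increasing tuple of times, one for each node in the chain of $v$. Write $\delta_{(v,a)}$ for its indicator function. A real function $M$ on tokens is *harmless* if $M(\cdot,a)$ is a harmless signal on $V_u$ for all $u$ and all $a$ of the same length. Write $M\equiv M'$ if $M-M'$ is harmless.

A *partial timetable* $\sigma$ is a timetable defined on a set of nodes closed under taking ancestors. Its token at $v$ is $(v,(\sigma(v^1),\dots,\sigma(v^k)))$. Let $[\sigma]$ be the sum of the indicators of its tokens. For a finite nonnegative measure $\pi$ on partial timetables, let $[\pi]=\sum_\sigma\pi(\sigma)[\sigma]$, and write $|\pi|$ for its mass.

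### B.1 Signals and Deadlocks

**Proposition 3.2:** *A clocking $\nu$ is secret iff $[\nu]$ is harmless.*

**Proof:** In cell $D$, the probability that $i$'s timed view begins with the events $u$ at the times $a$ is $\sum_{v\in V_u}\mu_D(v)[\nu](v,a)$. These probabilities determine the distribution of the timed view. So $\nu$ is secret iff all the signals $[\nu](\cdot,a)$ are balanced.

The lift of $[\nu](\cdot,a)$ to $V_{u'}$ is the sum of the signals $[\nu](\cdot,a')$ on $V_{u'}$, over all $a'$ extending $a$. Thus, if all these signals are balanced, all are harmless. ∎

**Proposition 3.4:** *There is no initial (resp., final) deadlock iff there is a forward (resp., backward) sequence.*

**Proof:** Given a forward sequence and a nonempty set $B$, the first cover in the sequence that meets $B$ contains no node with an ancestor in $B$. So $B$ is not an initial deadlock.

Conversely, suppose that there is no initial deadlock, and let $S\ne V$ be the union of the covers chosen so far. Since $V\setminus S$ is not an initial deadlock, some cover meets $V\setminus S$ and has all the ancestors of its nodes in $S$. Append it and repeat. The argument for final deadlocks is the same. ∎

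**Proof of necessity in Theorems 3.5 and 3.6:** Let $\nu$ be a secret clocking and let $B$ be nonempty. Choose $v\in B$ and $\theta$ in the support of $\nu$ to minimize $m=\theta(v)$. Let $(v,a)$ be the token of $\theta$ at $v$, with $v\in V_u$.

The support of $[\nu](\cdot,a)$ in $V_u$ is a cover containing $v$. Each of its nodes receives time $m$ in some timetable of positive probability, and so has no ancestor in $B$. Thus $B$ is not an initial deadlock. If $\nu$ has a deadline, maximizing $\theta(v)$ shows in the same way that $B$ is not a final deadlock. ∎

### B.2 Constructing a Secret Clocking

Fix a forward sequence $Y_1,\dots,Y_R$, and put $S_p=Y_1\cup\dots\cup Y_p$. Let $d\ge2$ bound the number of nodes on a path.

To cancel an error at one agent's token, we will have to fit other agents' events between its times. We first identify tokens that leave enough room. The *gaps* of $(v,(a_1,\dots,a_k))$ are the numbers $a_l-a_{l-1}$, where $a_0=0$. For $1\le p\le R$ and $1\le j\le k$, the token has *type* $(p,j)$ if

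- $v^j\in S_p$;
- its first $j$ gaps are at least $d^p$;
- its remaining gaps are at least $d^{R+p}$.

The *height* of this type is $p$ if $j=k$, and $R+pd+k-j$ if $j<k$. A token is *good* if it has at least one type. A partial timetable is good if all its tokens are good.

**Lemma B.2:** *Suppose that $(v,a)$ has a type of height $h$. Then $v$ belongs to a cover $Y$ with the following property. For each $w\in Y$ there is a good partial timetable $\sigma_w$, defined on the path to $w$, whose token at $w$ is $(w,a)$ and whose other tokens have types of height less than $h$.*

**Proof:** Let the type be $(p,j)$, let $a$ have length $k$, and suppose that $v\in V_u$. Choose $q\le p$ with $v^j\in Y_q$. By (H2), $Y=\{w\in V_u:w^j\in Y_q\}$ is a cover. For each $w\in Y$, the token $(w,a)$ has type $(p,j)$.

Give the chain of $w$ the times $a$. Since the path has at most $d$ nodes, we can fill in its other times so that successive differences, starting from time 0, are at least $d^{p-1}$ up to $w^j$ and at least $d^{R+p-1}$ after it. Consider the token at an ancestor $x$ of $w$.

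1. If $x$ precedes $w^j$, then $x\in S_{p-1}$ and all gaps are at least $d^{p-1}$. The token has a type of height $p-1$.
2. If $x=w^l$ with $j\le l<k$, the token has type $(p,j)$. It is shorter than $(w,a)$, so this type has smaller height.
3. Suppose that $x$ follows $w^j$ and has a different owner, and that exactly $j'\ge1$ nodes of its chain precede $w^j$. Then $x^{j'}\in S_{p-1}$, and the token has type $(p-1,j')$. Its height is less than $R+pd$.
4. Otherwise the whole chain of $x$ follows $w^j$. All its gaps are at least $d^R$, and $S_R=V$, so the token has a type of height $R$.

Cases 3 and 4 arise only if $j<k$, in which case $h>R+pd$. So the height is less than $h$ in every case. ∎

**Lemma B.3:** *There is a constant $K$ with the following property. For each good token $(v,a)$ and each choice of sign, there is a finitely supported nonnegative measure $\pi$ on good partial timetables such that $|\pi|\le K$ and $[\pi]\equiv\pm\delta_{(v,a)}$. It uses no time beyond the last entry of $a$.*

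**Proof:** For each of the finitely many covers, fix a nonnegative harmless signal with that support. We use induction on height. Take $Y$ and $\sigma_w$ from Lemma B.2, and let $y$ be the signal fixed for $Y$.

For $w\in Y$, start with unit mass on $\sigma_w$. For each of its tokens other than $(w,a)$, add the measure that the induction hypothesis provides for the minus sign. The resulting measure $\pi_w$ satisfies $[\pi_w]\equiv\delta_{(w,a)}$. Taking $w=v$ settles the plus sign.

Since $\sum_{w\in Y}y(w)\delta_{(w,a)}\equiv0$, the measure
$$\sum_{w\in Y\setminus\{v\}}\frac{y(w)}{y(v)}\,\pi_w$$
settles the minus sign. No later times have been introduced. The bounds on the masses satisfy $K_h\le c_0(1+dK_{h-1})$, where $K_0=0$ and $c_0$ depends only on the fixed signals. Heights are bounded, so the lemma follows. ∎

Apply Theorem B.1 with length $d$ and $\varepsilon=1/(4K|V|)$, obtaining $N$ and $X_1,\dots,X_d$. Put $G=d^{2R}$.

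Let $\sigma$ be a partial timetable whose times are at most $T$. Its *completion after $T$* is the random timetable that gives every unassigned node of depth $l$ the time $T+GX_l$. Here roots have depth 1.

We compare this with an idealized token function $\langle\sigma\rangle$. Let $P_l$ be the distribution of $(T+GX_1,\dots,T+GX_l)$, with $P_0$ concentrated on the empty tuple. Suppose that the chain of $v$ has $k$ nodes, of which $\sigma$ assigns exactly the first $j$. Then $\langle\sigma\rangle(v,\cdot)$ is the distribution of those $j$ times followed by a sample from $P_{k-j}$. Extend $\langle\cdot\rangle$ linearly to measures. For a full timetable, $\langle\theta\rangle=[\theta]$.

**Lemma B.4:** *Let $\pi$ be a finitely supported nonnegative measure on partial timetables with times at most $T$. Let $\bar\pi$ be the measure obtained by completing them after $T$.*

*(a) $\|[\bar\pi]-\langle\pi\rangle\|_1\le2\varepsilon|V||\pi|$.*

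*(b) If $\pi$ is supported on good partial timetables, then $[\bar\pi]$ and $\langle\pi\rangle$ are supported on good tokens.*

*(c) If $[\pi]$ is harmless, so is $\langle\pi\rangle$.*

**Proof:** (a) At each node, the actual and ideal completions use subsequences of $X$ of equal length. Their distributions differ by at most $2\varepsilon$ in $\ell^1$ norm. Now sum over nodes and partial timetables.

(b) Every appended gap is at least $d^{2R}$. Appending such gaps to a token of type $(p,j)$ gives a token of type $(p,j)$. A token of length $k$ consisting entirely of such gaps has type $(R,k)$.

(c) Fix $u$ and $a$ of length $k$. For $v\in V_u$, let $c_j(v)$ be the mass of the partial timetables that assign exactly the first $j$ nodes of $v$'s chain, at the times $a_1,\dots,a_j$. Then
$$\langle\pi\rangle(v,a)=\sum_{j=0}^kc_j(v)\,P_{k-j}(a_{j+1},\dots,a_k),$$
and
$$c_j(v)=[\pi]\big(v^j,(a_1,\dots,a_j)\big)-\sum_t[\pi]\big(v^{j+1},(a_1,\dots,a_j,t)\big).$$
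In the second formula, the first term means $|\pi|$ when $j=0$, and the sum is omitted when $j=k$. Each $c_j$ is harmless by (H1) and (H2). Hence so is $\langle\pi\rangle(\cdot,a)$. ∎

**Theorem 3.5 (sufficiency):** *If there is no initial deadlock, there is a secret clocking with the stated tail bound.*

**Proof:** Put $T_s=sGN$. We construct finitely supported nonnegative measures $\nu_s$ on timetables and $\pi_s$ on good partial timetables. Both use times at most $T_s$, and they satisfy
$$[\nu_1+\dots+\nu_s+\pi_s]\equiv0,\qquad|\pi_s|\le2^{-s}.\tag{1}$$
Let $\pi_0$ be unit mass on the empty partial timetable.

Given stage $s$, let $\nu_{s+1}$ be the completion of $\pi_s$ after $T_s$, and put $E=[\nu_{s+1}]-\langle\pi_s\rangle$. Applying Lemma B.4(c) to the measure in (1) gives
$$[\nu_1+\dots+\nu_{s+1}]\equiv E.$$
By parts (a) and (b), $\|E\|_1\le2^{-s-1}/K$, and $E$ is supported on finitely many good tokens with times at most $T_{s+1}$. Apply Lemma B.3 to each of these tokens, with the sign opposite to that of $E$, and weight the resulting measure by $|E(v,a)|$. The sum is a measure $\pi_{s+1}$ with $[\pi_{s+1}]\equiv-E$ and $|\pi_{s+1}|\le2^{-s-1}$. This establishes (1) for $s+1$.

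Let $\nu=\sum_{s\ge1}\nu_s$. Since $|\nu_s|=|\pi_{s-1}|$, we have $1\le|\nu|\le2$. The functions in (1) converge pointwise to $[\nu]$. Each space of harmless signals is finite-dimensional and hence closed, so $[\nu]$ is harmless. Thus $\nu/|\nu|$ is a secret clocking. It uses a time beyond $T_s$ with probability at most $\sum_{t>s}|\nu_t|\le2^{1-s}$. ∎

### B.3 Meeting a Deadline

In this subsection times may be arbitrary rationals, and all measures and token functions have finite support. This loses nothing, because finitely many rational times can be renumbered as positive integers in increasing order without affecting secrecy.

Let $V_i$ be the set of nodes owned by $i$. An *$i$-timetable* is a map $\alpha:V_i\to\mathbb Q$ that strictly increases along chains. Define $[\alpha]$ as before, so that $[\theta]=\sum_i[\theta|_{V_i}]$. If $\alpha(v)$ depends only on the length of $v$'s chain, then $[\alpha]\equiv0$ by (H1).

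Let $C$ be the convex cone of token functions $M$ such that $M\equiv[\pi]$ for some nonnegative measure $\pi$, possibly zero, on full timetables. Let $Z_+$ (resp., $Z_-$) be the linear span of the functions $[\alpha]$, over all agents $i$ and all $i$-timetables with positive (resp., negative) values.

**Lemma B.5:** *If there is a forward sequence, then $\pm[\alpha]\in C+Z_+$ for every agent $i$ and $i$-timetable $\alpha$. If there is a backward sequence, then $\pm[\alpha]\in C+Z_-$.*

**Proof:** We prove both statements together. Let $I=(0,\infty)$ and $C'=C+Z_+$ in the forward case, and let $I=(-\infty,0)$ and $C'=C+Z_-$ in the backward case. The set $\Lambda=C'\cap(-C')$ is a linear space containing all harmless functions. Let $Y_1,\dots,Y_R$ be the sequence, and put $S_p=Y_1\cup\dots\cup Y_p$. We show by induction on $p$ that
$$[\alpha]\in\Lambda\quad\text{whenever }\alpha\text{ is an }i\text{-timetable with }\alpha(V_i\setminus S_p)\subseteq I.\tag{2}$$
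For $p=0$ this follows from the definition of $Z_\pm$. For $p=R$ it is the lemma.

Assume (2) for $p-1$. Let $Y_p\subseteq V_u$ be the support of the nonnegative harmless signal $y$, and let $i$ own its nodes. For other agents there is nothing new to prove.

A *move at $v$* is a pair of $i$-timetables $\alpha,\alpha'$ that differ only at $v$, with $\alpha(v)\notin I$ and $\alpha'(v)\in I$. Its *vector* is $[\alpha]-[\alpha']$. This vector depends only on the times at $v$ and at its ancestors and descendants in $V_i$.

*Step 1: the vector of a move at $v\in Y_p$ lies in $C'$.* We build full timetables $\theta,\theta'$ that differ only at $v$. On the nodes of $V_i$ comparable with $v$, use $\alpha$ and $\alpha'$. Interpolate times for the remaining comparable nodes, keeping ancestors below both times of $v$ and descendants above both. This is possible because $\mathbb Q$ is dense and unbounded. Give the nodes incomparable with $v$ times in $I$ that exceed $\alpha'(v)$ and increase with depth.

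Then $[\theta]-[\theta']$ is the vector of the move. The only nodes that $\theta'$ can place outside $I$ are ancestors of $v$ in the forward case, and descendants of $v$ in the backward case. These lie in $S_{p-1}$. So $[\theta']\in\Lambda$ by induction, and $[\theta]-[\theta']\in C'$.

*Step 2: this vector lies in $\Lambda$.* Let $b=\alpha(v)$ and $b'=\alpha'(v)$. For each $w\in Y_p$, define a random move at $w$ as follows. The earlier nodes of its chain get the same times as those of $v$'s chain, and $w$ moves from $b$ to $b'$. Each descendant of $w$ in $V_i$ gets the time of the preceding node of its chain plus an independent uniform element of a set $F$. When that preceding node is $w$, use $\max(b,b')$ as its time. Here $F$ is a nonempty finite set of positive rationals containing all such increments in the given move. Other nodes of $V_i$ get any legal times.

Consider
$$\sum_{w\in Y_p}y(w)\,\mathbb E[\text{vector of the random move at }w].$$
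On $V_{u'}$, where $u'$ extends or equals $u$, its value at a fixed tuple of times is a constant multiple of the lift of $y$. This is because the distribution of times along a chain through $w$ depends only on the chain's length. On all other nodes it vanishes. So it is harmless by (H2).

It is also a nonnegative combination of vectors that lie in $C'$ by Step 1, and the given vector has a positive coefficient. Solving for the negative of the given vector shows that this negative lies in $C'$ too.

*Step 3: (2) holds for $p$.* Suppose that $\alpha(V_i\setminus S_p)\subseteq I$, and that $\alpha(v)\notin I$ for some $v\in Y_p\setminus S_{p-1}$. In the forward case no descendant of $v$ lies in $S_p$, so its descendants in $V_i$ have positive times. We can therefore move $v$ to a small positive time. In the backward case its ancestors in $V_i$ have negative times, and we can move it to a negative time close to zero.

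By Step 2, each such move changes $[\alpha]$ by an element of $\Lambda$. After finitely many moves the induction hypothesis applies. ∎

Let $\Gamma$ be the group of increasing bijections of $\mathbb Q$ that fix all nonpositive numbers. It acts on timetables and token functions, preserves harmlessness and $C$, and fixes every element of $Z_-$. Any increasing bijection between finite sets of positive rationals extends to an element of $\Gamma$.

A *difference* is a function $[\alpha]-[\alpha']$, where $\alpha$ and $\alpha'$ are positive $i$-timetables of the same order type, that is, $\alpha'=g\alpha$ for some $g\in\Gamma$. The negative of a difference is a difference. There are finitely many $\Gamma$-orbits of differences, since a pair $(\alpha,\alpha')$ has only finitely many possible order types.

**Lemma B.6:** *Every element of $Z_+$ is equivalent under $\equiv$ to a nonnegative combination of differences.*

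**Proof:** It suffices to treat $[\alpha]$ for a positive $i$-timetable $\alpha$. Choose $\beta$ whose values exceed all those of $\alpha$ and depend only on chain length. Then $[\beta]\equiv0$. Pass from $\alpha$ to $\beta$ by raising one node at a time, deepest nodes first.

The change in the token function at each step does not depend on the times of nodes incomparable with the node being raised. To compute it, we may therefore give those nodes very large times. Then no other node has a time between the old and new times of the raised node, endpoints included. The two $i$-timetables have the same order type, so the change is a difference. ∎

**Theorem 3.6 (sufficiency):** *If there is neither an initial nor a final deadlock, there is a secret clocking with a deadline.*

**Proof:** Choose a representative $z$ of each orbit of differences. The backward part of Lemma B.5 gives $z_1\in Z_-$ with $z_1-z\in C$. The forward part, together with Lemma B.6, gives a nonnegative combination $z_2$ of differences with $z_2-z_1\in C$. Since $\Gamma$ fixes $z_1$,
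$$gz_2-g'z=g(z_2-z_1)+g'(z_1-z)\in C\qquad\text{for all }g,g'\in\Gamma.\tag{3}$$

There are finitely many representatives. So we can choose $A\ge1$ and $h$ such that each chosen expression for $z_2$ has total coefficient at most $A$ and involves at most $h$ distinct times. Apply Theorem B.1 with this $h$ and $\varepsilon=1/(2A)$. Let $\mathcal G$ be the finite set of differences formed from $i$-timetables with values in $\{1,\dots,N\}$, over all $i$.

For each representative and each outcome of $X$, choose $g\in\Gamma$ sending the times in the expression for $z_2$, in order, to $X_1,X_2,\dots$. Consider one difference $[\alpha]-[\alpha']$ in that expression. Since $\alpha$ and $\alpha'$ have the same order type, $g\alpha$ and $g\alpha'$ are the same function of two equally long subsequences of $X$.

Their distributions therefore differ by $\varepsilon'(\rho-\rho')$, where $0\le\varepsilon'\le\varepsilon$ and $\rho,\rho'$ are probability measures on $i$-timetables of that order type with values in $\{1,\dots,N\}$. Hence
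$$\mathbb E\big[g([\alpha]-[\alpha'])\big]=\varepsilon'\sum_{\beta,\beta'}\rho(\beta)\rho'(\beta')\big([\beta]-[\beta']\big).$$
It follows that $\mathbb E[gz_2]$ is a nonnegative combination of elements of $\mathcal G$ with total coefficient at most $1/2$.

Now average (3) over $g$. For *every* difference $z$ we obtain coefficients $P(z,z')\ge0$ such that
$$c_z:=\sum_{z'\in\mathcal G}P(z,z')\,z'-z\in C,\qquad\sum_{z'\in\mathcal G}P(z,z')\le\tfrac12.\tag{4}$$
Restricted to $\mathcal G\times\mathcal G$, the matrix $P$ has row sums at most $1/2$. So $Q=\sum_{s\ge0}P^s$ converges, has nonnegative entries, and inverts $\mathrm{Id}-P$. Solving (4) gives
$$-z=\sum_{z'\in\mathcal G}Q(z,z')\,c_{z'}\in C\qquad(z\in\mathcal G).$$
This is a finite sum, so we do not need $C$ to be closed.

For an arbitrary difference $z$, (4) now gives $-z=c_z+\sum_{z'}P(z,z')(-z')\in C$. Differences are closed under negation, so Lemma B.6 yields $Z_+\subseteq C$.

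Finally, take any positive timetable $\theta$. Since $-[\theta]\in Z_+\subseteq C$, there is a finitely supported nonnegative measure $\pi$ with $[\theta]+[\pi]\equiv0$. Add unit mass at $\theta$ to $\pi$, normalize, and renumber the times. By Proposition 3.2, the result is a secret clocking with a deadline. ∎

**Proof of Corollary 3.7:** Run the procedure in the proof of Proposition 3.4. Given $S$, search for each nonempty $V_u$ for a nonnegative harmless signal $y$ that vanishes at nodes with an ancestor outside $S$ and satisfies $\sum_{v\in V_u\setminus S}y(v)=1$. This is a linear program of polynomial size.

If one of these programs is feasible, enlarge $S$ by the support of a solution. Otherwise $V\setminus S$ is an initial deadlock. There are at most $|V|$ rounds. Use descendants in place of ancestors to test for final deadlocks. ∎

## C Proofs for Section 4

**Lemma C.1:** *Consider the prescient timer and a nonempty set $Y\subseteq V_u$ owned by $i$. Suppose that all runs through $Y$ give $i$ the same complete view $x$, and that their cells form a union of $\sim_i$-classes. Then $Y$ is a cover.*

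**Proof:** Each node belongs to one run. For $w\in Y$ on a run in cell $D$, put $y(w)=1/\sum_{w'\in Y}\mu_D(w')$. Put $y=0$ outside $Y$.

For the lift of $y$ to $V_{u'}$, the sum in Definition 3.1 equals 1 if $u'$ is a prefix of $x$ and some run in $D$ passes through $Y$. Otherwise it equals 0. It is therefore constant on $\sim_i$-classes, so $y$ is harmless. ∎

**Proof of Theorem 4.1:** The support of a secret clocking is possibilistically secret.

Conversely, let $\Theta$ be possibilistically secret and let $B\subseteq V$ be nonempty. Choose $\theta\in\Theta$ and $v\in B$ to minimize $m=\theta(v)$. Suppose that $v\in V_u$ is owned by $i$, and that its run gives $i$ the complete view $x$. Let $Y$ consist of the nodes of $V_u$ whose runs give $i$ the view $x$ and which receive time $m$ in some timetable from $\Theta$.

A timed view that can arise in one cell can arise in every $\sim_i$-equivalent cell. So $Y$ is a cover by Lemma C.1. It contains $v$, and by minimality none of its nodes has an ancestor in $B$. Hence there is no initial deadlock. If $\Theta$ is finite, maximizing shows that there is also no final deadlock. Now apply Theorems 3.5 and 3.6. ∎

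**Proof of Corollary 4.2:** Call a run *sorted* if it lists all of agent 1's events, then all of agent 2's, and so on. Let $v$ be the $k$th node owned by $i$ on a run in cell $D$ that gives $i$ the view $x$. By secrecy and closure under interleavings, every $D'\sim_iD$ has a sorted run that gives $i$ the view $x$.

Let $Y(v)$ consist of $v$ and, for each such $D'\ne D$, the $k$th node owned by $i$ on one of these sorted runs. It is a cover by Lemma C.1.

First list the covers $Y(v)$ for nodes on sorted runs, in lexicographic order of $(i,k)$. Then list the remaining ones in order of the depth of $v$. This is a forward sequence. Reversing the order within each of the two groups gives a backward sequence. Theorem 3.6 applies. ∎

**Proof of Theorem 4.4:** The *pattern* of a node is the sequence of owners on the path to it. Let $s(v)>0$ be the product of the scheduler's probabilities along that path. In both cases of the theorem, this number is determined by $v$. Write $p_{j,D}(u)$ for the probability that source $j$'s output begins with $u$, and $v|_j$ for $j$'s view of the trace up to $v$.

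Let $v\in V_u$ be owned by $i$, and let $u'$ extend or equal $u$. In cell $D$, the probability that the run passes through $v$ and that $i$'s view begins with $u'$ is
$$s(v)\,p_{i,D}(u')\prod_{j\ne i}p_{j,D}(v|_j).$$
For the informed timer, this formula applies to the nodes belonging to $D$, and the other nodes have probability zero.

Fix a pattern that occurs in $V_u$. Put $y(v)=1/s(v)$ on the nodes of $V_u$ with that pattern, and $y=0$ elsewhere. The pattern fixes the length of each $v|_j$. Since the scheduler is noisy, every combination of possible source prefixes of those lengths occurs with that pattern.

Summing over these prefixes shows that the sum in Definition 3.1, for the lift of $y$ to $V_{u'}$, equals $p_{i,D}(u')$. This is constant on $\sim_i$-classes. Thus the nodes of $V_u$ with a given pattern form a cover, and they all have the same depth.

Listing these covers by increasing depth gives a forward sequence, and listing them by decreasing depth gives a backward sequence. Theorem 3.6 completes the proof. ∎
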